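# The Inverse Optimal Value Problem on Shortest Paths under $l_\infty$ Norm on General Graphs: A Complete Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse optimal value problem on shortest paths under the weighted $l_\infty$ norm, edge weights are moved within given bounds until the distances between given terminal pairs meet given targets, and the largest weighted change is minimized. Zhang et al. recently solved a single-source version on trees. We determine the complexity on general graphs for every configuration of the pairs. With exact targets, the undirected problem is solvable in strongly polynomial time if the pairs form a star or if there are only two of them. The directed problem is solvable in strongly polynomial time if the pairs share their source or their sink. For every other fixed configuration, even feasibility is strongly NP-complete. The classification extends to arbitrary mixtures of lower and upper targets, where further polynomial cases and a weakly NP-complete case appear. The main algorithm replaces the choice of weights by a motion in a metric tree and shows that its value functions have polynomial size. A topological argument reduces the two-pair problem to two runs of this algorithm.

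**Keywords:** Inverse optimal value problem; Shortest path; Weighted $l_\infty$ norm; Demand graph; Complexity dichotomy.

## 1 Introduction

The inverse shortest path problem of Burton and Toint [1] asks for the smallest change of edge weights that makes given paths shortest. In the inverse optimal value problem (Ahmed and Guan [2]), only the optimal values are given. In bandwidth pricing, for example, one knows the desired prices between certain cities but not the routes that should attain them.

Let $G=(V,E)$ be a directed or undirected graph with $n$ nodes and $m$ edges. It carries rational weights and bounds $0\le l\le w\le u$ and costs $c>0$. Write $d_x(a,b)$ for the distance from $a$ to $b$ under weights $x$.

A **demand graph** $H=(Z,F,K)$ consists of terminals $Z\subseteq V$ and two sets of pairs of distinct terminals, the **floors** $F$ and the **ceilings** $K$. The pairs are ordered if $G$ is directed, and a pair may lie in both sets. Given nonnegative rational targets $L_{ab}$ and $U_{ab}$, the model is

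$$
\begin{aligned}
\min_x\quad & C(x):=\max_{e\in E}c(e)\,|x(e)-w(e)|\\
\mathbf{IOVSP}_\infty(H)\qquad \text{s.t.}\quad & d_x(a,b)\ge L_{ab},\quad ab\in F,\\
& d_x(a,b)\le U_{ab},\quad ab\in K,\\
& l(e)\le x(e)\le u(e),\quad e\in E.
\end{aligned}
$$

The targets are **exact** if $F=K$ and $L=U$. This case is also called the inverse shortest path lengths problem.

Under the $l_2$ norm, Burton, Pulleyblank and Toint [3] proved that ceilings lead to NP-hardness. Cui and Hochbaum [4] studied exact targets with additive penalties. They proved NP-hardness, and solved the case of one source paired with all other nodes, as well as special single-pair cases. Under the $l_\infty$ norm, Zhang, Yang and Cai [5] solved a version that has only ceilings.

Fekete et al. [6] asked whether exact targets can be realized by any nonnegative weights. They proved NP-completeness and related tractability to the graph formed by the pairs. We follow them in classifying by this graph. Their model has no edge bounds, so it cannot express an $l_\infty$ budget.

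Our starting point is the work of Zhang et al. [7]. Their problem **(RIOVSPT$_\infty$)** is posed on a rooted tree, with a floor from the root to every leaf and a ceiling at one leaf. They solved it in $O(n\log n)$ time and asked about wider graph classes, interval targets and several prescribed paths. If every ceiling comes with its path, as it does on a tree, the problem is a linear program. On a general graph the paths must be chosen, and the feasible region is no longer convex.

In this paper we settle the complexity for every demand graph. Call $H$ **tractable** if it has one of the following types.

- **(I)** $F=\emptyset$ or $K=\emptyset$.
- **(II)** All pairs of $F\cup K$ share a terminal. In the directed case, they all have the same source or all have the same sink.
- **(III)** There is a single ceiling $st$. In the undirected case, any two floors that avoid $s$ and $t$ intersect. In the directed case, every floor starts at $s$ or ends at $t$.
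- **(IV)** The problem is undirected and $|F\cup K|\le2$.

We prove that **IOVSP$_\infty(H)$ is solvable in strongly polynomial time if $H$ is tractable, and that its feasibility is NP-complete for every other fixed $H$** (Theorem 6). For exact targets the result is as follows.

| Pairs | Undirected | Directed |
|---|---|---|
| a star, as in (II) | strongly polynomial | strongly polynomial |
| two pairs, not a star | strongly polynomial | strongly NP-complete |
| three or more, not a star | strongly NP-complete | strongly NP-complete |

The algorithm for stars also accepts any number of prescribed paths from the source. For nonnegative weights, it therefore covers the three extensions from [7] mentioned above.

Several tools are borrowed. Folding a budget into the bounds follows [7], and parametric search is due to Megiddo [8]. Representing distances by subtrees of a tree comes from the theory of tight spans; see Hirai [9]. Our 3-SAT construction is in the spirit of the hardness results for deciding whether an arc can lie on an optimal path under interval weights, due to Chanas and Zieliński [10] and Lai and Orlin [11]; see [12] for a recent account.

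Section 2 gives the algorithms for the tractable types. Section 3 treats all other demand graphs and completes the classification. Section 4 lists some open questions.

## 2 Solving the problem IOVSP$_\infty(H)$

### 2.1 Definitions and feasibility

Paths are simple, while walks may repeat nodes. We write $x(P):=\sum_{e\in P}x(e)$. We assume that $G$ is connected, and strongly connected if directed. This can be arranged by adding a cycle through all nodes whose edges have a fixed weight larger than $u(E)$ and all targets.

Each $d_x(a,b)$ is continuous and nondecreasing in $x$. The feasible region is a finite union of polytopes with $0/1$ constraint matrices, one for each way of choosing a path for every ceiling. It is therefore compact. If it is nonempty, its lexicographically smallest point is a vertex of one of these polytopes and has polynomial encoding length. In particular, feasibility is in NP.

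For a budget $B\ge0$, put
$$l_B(e):=\max\{l(e),\,w(e)-B/c(e)\},\qquad u_B(e):=\min\{u(e),\,w(e)+B/c(e)\}.$$
A feasible vector of cost at most $B$ exists if and only if the instance with bounds $(l_B,u_B)$ is feasible.

**Definition 1.** A feasibility test is **additive** if it handles the numerical data only by additions, subtractions, halvings and comparisons.

**Lemma 1.** *Suppose that feasibility has an additive test with at most $T$ steps, where $T\ge m$. Then the optimal value $B^*$ can be found in $O(T^2)$ operations, and an optimal solution in $O(mT^2)$ operations. If $T$ is polynomial in $n$ and $m$, the method is strongly polynomial.*

*Proof.* After two tests we may assume that the instance is feasible and $B^*>0$. A binary search over the breakpoints of $l_B$ and $u_B$ gives $\alpha<B^*\le\beta$ such that all bounds are affine in $B$ on $[\alpha,\beta]$.

Following [8], run the test on a symbolic $B\in(\alpha,\beta)$. Every number it computes is affine in $B$. Whenever two compared functions cross inside $(\alpha,\beta)$, run the ordinary test at the crossing and move $\alpha$ or $\beta$ there, keeping $\alpha<B^*\le\beta$. The comparison then has a single outcome on $(\alpha,\beta)$. At the end the test has the same answer throughout $(\alpha,\beta)$, which forces $B^*=\beta$.

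Now take the bounds $(l_{B^*},u_{B^*})$. For each edge in turn, use the same search to lower its upper bound as far as feasibility allows. Afterwards every feasible vector attains this bound. The final upper bounds thus form the lexicographically smallest optimal solution, which has polynomial encoding length. So every search starts from data of polynomial length. Over a common denominator, each additive step adds $O(1)$ bits, and all intermediate numbers have polynomial length. ∎

It remains to give additive tests. For type (I), check $x=l$ if $F=\emptyset$, and check $x=u$ if $K=\emptyset$.

### 2.2 The case when $H$ is a star

Reversing all arcs if necessary, let every pair start at $s$. Regard an undirected edge as two opposite arcs. We also allow **prescribed paths** starting at $s$, each of which must become a shortest path. Let $A_0$ be the set of their arcs. Put $L_{sv}:=0$ if $sv$ is not a floor, and consider the system

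$$
\begin{aligned}
\phi(v)&\ge L_{sv} &&\text{for all nodes } v,\\
\phi(y)&\ge\phi(v)-u(yv) &&\text{for all arcs } yv,\\
\phi(v)&\ge\phi(y)+l(yv) &&\text{for all } yv\in A_0.
\end{aligned}\tag{1}
$$

If (1) is solvable, it has a least solution $\phi$. The Bellman–Ford algorithm decides solvability and finds $\phi$. If $A_0=\emptyset$, then $\phi(v)=\max_{b\in V}(L_{sb}-d_u(v,b))$, and one run of Dijkstra's algorithm suffices.

Next run Dijkstra's algorithm from $s$ with $\pi(s)=0$, where the arc $yv$ offers $v$ the label $\max\{\phi(v),\pi(y)+l(yv)\}$. This label is at least $\pi(y)$, so the nodes are scanned in nondecreasing order of $\pi$. Hence
$$\pi(v)\le\max\{\phi(v),\ \pi(y)+l(yv)\}\quad\text{for all arcs }yv,\tag{2}$$
with equality on a spanning out-tree rooted at $s$.

**Theorem 1.** *The instance is feasible if and only if (1) is solvable, $\phi(s)=0$, and $\pi(v)\le U_{sv}$ for every ceiling $sv$. This additive test takes $O(m+n\log n)$ steps, or $O(mn)$ steps with prescribed paths.*

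*Proof.* Let $x$ be feasible. Then $d_x(s,\cdot)$ solves (1), so $\phi\le d_x(s,\cdot)$ and $\phi(s)=0$. Induction along shortest paths, using (2), gives $\pi\le d_x(s,\cdot)$. The conditions follow.

Conversely, assume the conditions. Then $\pi\ge\phi$, so (1) and (2) give $\pi(v)-\pi(y)\le u(yv)$ for every arc. Put
$$x(yv):=\max\{l(yv),\ \pi(v)-\pi(y)\},$$
using $|\pi(v)-\pi(y)|$ for an undirected edge. Then $l\le x\le u$ and $d_x(s,\cdot)\ge\pi$. Every tree arc has $x(yv)=\pi(v)-\pi(y)$, so $d_x(s,\cdot)=\pi$ and all targets are met.

Along a prescribed path, induction with (1) and (2) gives $\pi=\phi$. Its arcs therefore also satisfy $x(yv)=\pi(v)-\pi(y)$, so it is a shortest path. ∎

The search for $B^*$ in Lemma 1 works unchanged with prescribed paths. Applying the proof above to $(l_{B^*},u_{B^*})$ then gives an optimal solution.

### 2.3 The case when $H$ has a single ceiling

Let $K=\{st\}$ and $U:=U_{st}$. We assume that $u$ satisfies all floors, since otherwise the instance is infeasible. We first reduce feasibility to a condition on one walk, then describe this condition geometrically, and finally solve it by dynamic programming.

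#### 2.3.1 Schedules

In this subsection the floors are arbitrary if $G$ is undirected. If $G$ is directed, every floor starts at $s$ or ends at $t$. Define
$$\mu(y,z):=\max\Big\{0,\ \max_{ab\in F}\big(L_{ab}-d_u(a,y)-d_u(z,b)\big)\Big\},$$
where an undirected floor is taken in both orientations. The assumption on $u$ and the triangle inequality give
$$\mu(v,v)=0,\qquad \mu(y',z')\le d_u(y',y)+\mu(y,z)+d_u(z,z').\tag{3}$$
In particular, $\mu\le d_u$.

**Definition 2.** A **schedule** is a walk $s=v_0,e_1,v_1,\dots,e_k,v_k=t$ with times $\tau_0,\dots,\tau_k$ such that $\tau_0=0$, $\tau_k\le U$, and
$$\tau_i-\tau_{i-1}\ge l(e_i)\quad(1\le i\le k),\qquad \tau_j-\tau_i\ge\mu(v_i,v_j)\quad(i<j).\tag{4}$$

**Lemma 2.** *The instance is feasible if and only if a schedule exists.*

*Proof.* If $x$ is feasible, take a shortest $s$–$t$ path and put $\tau_i:=d_x(s,v_i)$. For each floor $ab$ and $i<j$ we have $L_{ab}\le d_u(a,v_i)+\tau_j-\tau_i+d_u(v_j,b)$. This gives a schedule.

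Conversely, suppose that a schedule exists. Deleting a closed subwalk leaves a schedule. We may therefore choose a schedule on a path $P$ with $u(P)$ minimum. Replace its times by the earliest possible ones:
$$\tau_j=\max\Big\{\tau_{j-1}+l(e_j),\ \max_{i<j}\big(\tau_i+\mu(v_i,v_j)\big)\Big\}.\tag{5}$$
For $i<j$, (3) gives
$$\tau_i+\mu(v_i,v_j)\le\tau_i+\mu(v_i,v_{j-1})+u(e_j)\le\tau_{j-1}+u(e_j).$$
Hence $\tau_j-\tau_{j-1}\le u(e_j)$. Put $x(e_j):=\tau_j-\tau_{j-1}$ on $P$ and $x:=u$ elsewhere. This vector satisfies the bounds and the ceiling.

We claim that $\tau_j-\tau_i\le d_u(v_i,v_j)$ for $i<j$. Otherwise, replace the part of $P$ from $v_i$ to $v_j$ by a $u$-shortest path $Q$. Give each inner node $z$ of $Q$ the time $\tau_i+d_u(v_i,z)$, and keep the other times. The time between any two nodes of $Q$ is now at least their $u$-distance, so (4) holds within $Q$. For the remaining new pairs, (4) follows from
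$$\mu(v_h,z)\le\mu(v_h,v_i)+d_u(v_i,z)\quad(h\le i),$$
$$\mu(z,v_h)\le d_u(z,v_j)+\mu(v_j,v_h)\quad(h\ge j).$$
The replaced part has $u$-length at least $\tau_j-\tau_i>u(Q)$. Deleting closed subwalks from the new schedule contradicts the choice of $P$. This proves the claim.

Any path from $v_i$ to $v_j$ splits into edges of $P$ and subpaths that join nodes of $P$ without using its edges. Along each part the time increases by at most the $x$-length. Hence $d_x(v_i,v_j)\ge\tau_j-\tau_i$.

Now let $ab$ be a floor and $Q$ an $a$–$b$ path. If $Q$ misses $P$, then $x(Q)=u(Q)\ge L_{ab}$. Otherwise let $v_i$ and $v_j$ be its first and last nodes on $P$. We may assume $i\le j$: an undirected $Q$ can be reversed, and in the directed case $i=0$ or $j=k$. Then
$$x(Q)\ge d_u(a,v_i)+\mu(v_i,v_j)+d_u(v_j,b)\ge L_{ab}.$$
Thus $x$ is feasible. ∎

#### 2.3.2 Trajectories in a tripod

Condition (4) couples all pairs of nodes on the walk. For type (III) it can be made local. Assume from now on that $H$ has this type and that $d_u(s,t)>U$, since otherwise $u$ is feasible.

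The floors at $s$ and $t$ define a possibly empty time window $J(v):=[\underline\tau(v),\overline\tau(v)]$, where
$$
\begin{aligned}
\underline\tau(v)&:=\max\Big\{0,\ U-d_u(v,t),\ \max_{sb\in F}\big(L_{sb}-d_u(v,b)\big)\Big\},\\
\overline\tau(v)&:=\min\Big\{U,\ d_u(s,v),\ \min_{at\in F}\big(U-L_{at}+d_u(a,v)\big)\Big\}.
\end{aligned}
$$
Note that $J(s)\subseteq\{0\}$ and $J(t)\subseteq\{U\}$.

Call the other floors **inner**, and let $Z'$ be the set of their terminals. Inner floors occur only in the undirected case. They intersect pairwise, so they form a star or a triangle.

Let $X$ be the **tripod** formed by three half-lines, its legs, glued at a point $o$. Let $\delta$ be its path metric, and put $|\rho|:=\delta(o,\rho)$. A **subtree** is a nonempty compact connected subset of $X$. The closed $r$-neighbourhood $N(S,r)$ of a subtree is again a subtree, and $N(S,r)$ meets $N(S',r')$ exactly when $\delta(S,S')\le r+r'$. We use the Helly property of trees: finitely many pairwise intersecting subtrees have a common point.

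There are subtrees $X_a$, $a\in Z'$, such that $\delta(X_a,X_b)=L_{ab}$ for inner floors $ab$ and $\delta(X_a,X_b)=0$ for all other pairs. To construct them, identify one leg with $[0,\infty)$.

- For a star with centre $r$, take $X_r=\{0\}$ and $X_b=[L_{rb},L^*]$, where $L^*$ is the largest inner target.
- For a triangle $a,b,r$ whose targets satisfy the triangle inequalities, take three points on different legs. The point $X_a$ has distance $(L_{ab}+L_{ar}-L_{br})/2$ from $o$, and the other two are defined symmetrically.
- For a triangle with $L_{ab}>L_{ar}+L_{br}$, take $X_a=\{0\}$, $X_b=\{L_{ab}\}$ and $X_r=[L_{ar},\,L_{ab}-L_{br}]$.

Consequently, $\delta(X_a,X_b)\le d_x(a,b)$ whenever $x$ satisfies the floors. Define
$$W(v):=\bigcap_{a\in Z'}N\big(X_a,\,d_u(a,v)\big),$$
and put $W(v):=\{o\}$ if $Z'=\emptyset$. By the Helly property, $W(v)$ is a subtree.

**Definition 3.** A **trajectory** is a walk $s=v_0,e_1,\dots,e_k,v_k$ with pairs $(\tau_i,\rho_i)\in J(v_i)\times W(v_i)$ such that
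$$\tau_i-\tau_{i-1}\ge\max\{l(e_i),\ \delta(\rho_{i-1},\rho_i)\}\quad(1\le i\le k).\tag{6}$$

**Lemma 3.** *The instance is feasible if and only if some trajectory with fewer than $n$ edges ends at $t$.*

*Proof.* Let $x$ be feasible. Moving $x$ towards $u$ preserves the floors, so we may assume $d_x(s,t)=U$. Take a shortest $s$–$t$ path and put $\tau_i:=d_x(s,v_i)=U-d_x(v_i,t)$. The triangle inequality and $d_x\le d_u$ give $\tau_i\in J(v_i)$.

If $Z'=\emptyset$, take $\rho_i=o$. Otherwise choose the points in order, with $\rho_i$ lying in all the subtrees
$$N\big(X_a,d_x(a,v_i)\big)\quad(a\in Z'),\qquad N\big(\rho_h,d_x(v_h,v_i)\big)\quad(h<i).$$
These intersect pairwise, because $\delta(X_a,X_b)\le d_x(a,b)$, $\delta(X_a,\rho_h)\le d_x(a,v_h)$ and $\delta(\rho_g,\rho_h)\le d_x(v_g,v_h)$ for $g,h<i$. So the choice is possible, and $\rho_i\in W(v_i)$. Since $\tau_i-\tau_{i-1}=x(e_i)$, condition (6) holds.

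Conversely, take a trajectory ending at $t$. For a floor $ab$ with $a=s$ or $b=t$, and for all $i,j$,
$$|\tau_j-\tau_i|\ge\underline\tau(v_j)-\overline\tau(v_i)\ge L_{ab}-d_u(a,v_i)-d_u(v_j,b).$$
For an inner floor $ab$, summing (6) and using the definition of $W$ gives
$$|\tau_j-\tau_i|\ge\delta(\rho_i,\rho_j)\ge L_{ab}-d_u(a,v_i)-d_u(v_j,b).$$
Exchanging $i$ and $j$ covers the other orientation of an undirected floor. The times are nondecreasing, with $\tau_0=0$ and $\tau_k=U$. They therefore form a schedule, and Lemma 2 applies. ∎

#### 2.3.3 The value functions and the algorithm

For $\rho\in X$, let $f_v^h(\rho)$ be the minimum of $\tau_h+\delta(\rho_h,\rho)$ over all trajectories with $h$ edges that end at $v$. An empty minimum is $+\infty$. Define the operators
$$
\begin{aligned}
(M_\lambda f)(\rho)&:=\lambda+\min\{f(\rho'):\ \delta(\rho',\rho)\le\lambda\},\\
(R_vf)(\rho)&:=\min\{\tau+\delta(\rho',\rho):\ \rho'\in W(v),\ \tau\in J(v),\ \tau\ge f(\rho')\}.
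\end{aligned}
$$
Then $(M_\lambda f_y^h)(\rho)$ is the minimum of $\tau_h+\max\{\lambda,\delta(\rho_h,\rho)\}$ over the trajectories defining $f_y^h$. Hence (6) gives
$$f_v^{h}=R_v\Big(\min_{e=yv}M_{l(e)}f_y^{h-1}\Big).\tag{7}$$
The recursion starts with $f_s^0=R_s0$ and $f_v^0\equiv+\infty$ for $v\ne s$.

We must show that repeated minimization in (7) does not produce exponentially many pieces. The reason is that the sloped pieces lie on few lines.

**Definition 4.** Let $\Gamma\subset\mathbb R$ be finite. A continuous function $f:X\to\mathbb R_{\ge0}$ is a **$\Gamma$-profile** if there is a finite set $\Lambda$ such that, for every $\rho$, either $f(\rho)\in\Lambda$ or $f(\rho)=\gamma\pm|\rho|$ for some $\gamma\in\Gamma$. The constant $+\infty$ is also a $\Gamma$-profile.

On each leg, the graph of a finite profile lies in finitely many lines. The profile is thus piecewise affine with slopes $0,\pm1$, and it is 1-Lipschitz. Both $f(\rho)-|\rho|$ and $f(\rho)+|\rho|$ are monotone along a leg, so each sloped line carries at most one maximal piece there. Two maximal constant pieces cannot be adjacent. Therefore *a $\Gamma$-profile has $O(|\Gamma|+1)$ pieces.* Minima and maxima of $\Gamma$-profiles are again $\Gamma$-profiles.

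**Lemma 4.** *Let $f$ be a $\Gamma$-profile. Then $M_\lambda f$ is a $\Gamma$-profile for every $\lambda\ge0$. Moreover, $R_vf$ is a $\Gamma'$-profile for some $\Gamma'\supseteq\Gamma$ with $|\Gamma'|\le|\Gamma|+6$.*

*Proof.* Each of the two functions is 1-Lipschitz or identically $+\infty$, so only their finite values need checking. We use the following observation.

$(*)$ If a $\Gamma$-profile $g$ increases strictly on an initial part of the segment from $\rho'$ to $\rho\ne\rho'$, then $g(\rho')+\delta(\rho',\rho)=\gamma\pm|\rho|$ for some $\gamma\in\Gamma$.

Indeed, if the segment initially moves away from $o$, then $g(\rho')=\gamma+|\rho'|$ and $\delta(\rho',\rho)=|\rho|-|\rho'|$. If it initially moves towards $o$, then $g(\rho')=\gamma-|\rho'|$ and $\delta(\rho',\rho)=|\rho'|\pm|\rho|$.

**The operator $M_\lambda$.** We may assume $\lambda>0$. Let $\rho'$ be a minimizer nearest to $\rho$. If $\delta(\rho',\rho)<\lambda$, then $f(\rho')$ is one of the finitely many local minimum values of $f$. Otherwise $\delta(\rho',\rho)=\lambda$, and $f$ is larger at every other point of the segment from $\rho'$ to $\rho$. Then $(*)$ applies.

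**The operator $R_v$.** Put $g:=\max\{f,\underline\tau(v)\}$ and $A:=\{\rho'\in W(v):g(\rho')\le\overline\tau(v)\}$. Then
$$(R_vf)(\rho)=\min_{\rho'\in A}\big(g(\rho')+\delta(\rho',\rho)\big).$$
Let $\rho'$ be a minimizer nearest to $\rho$. If $\rho'=\rho$, the value is $g(\rho)$, which has the required form. Otherwise no other point of the segment from $\rho'$ to $\rho$ lies in $A$, because $g$ is 1-Lipschitz.

If $\rho'$ is interior to $W(v)$, then $g$ exceeds $\overline\tau(v)$ immediately after $\rho'$, and $(*)$ applies. Otherwise $\rho'$ is one of the at most three boundary points of $W(v)$. Since $\delta(\rho',\rho)=\pm|\rho'|\pm|\rho|$ for suitable signs, it suffices to add the two numbers $g(\rho')\pm|\rho'|$ to $\Gamma$ for each boundary point. ∎

> **Algorithm 1** (feasibility for type (III))
>
> 1. If $u$ violates a floor, return "infeasible". Otherwise, if $d_u(s,t)\le U$, return "feasible".
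> 2. Compute $J(v)$, $W(v)$ and $f_v^0$ for all nodes $v$.
> 3. For $h=1,\dots,n-1$, compute all $f_v^h$ by (7).
> 4. Return "feasible" if some $f_t^h$ is finite, and "infeasible" otherwise.

**Theorem 2.** *Algorithm 1 is an additive feasibility test for type (III) with $O(mn^3\log n)$ steps.*

*Proof.* Correctness follows from Lemma 3 and (7). The operators $R_v$ are applied at most $n^2$ times in total. By Lemma 4, all functions in (7) are $\Gamma$-profiles for one set $\Gamma$ with $|\Gamma|\le6n^2$. Each therefore has $O(n^2)$ pieces.

Since profiles are 1-Lipschitz,
$$(M_\lambda f)(\rho)=\min_{\rho'\in X}\big(f(\rho')+\max\{\lambda,\delta(\rho',\rho)\}\big).$$
Restricting $\rho'$ to one piece of $f$, here or in the definition of $R_v$, gives a profile with $O(1)$ pieces. The minimum of $k$ such profiles has $O(k)$ pieces, so divide and conquer computes it in $O(k\log k)$ steps. Intersecting lines of slopes $0,\pm1$ requires only additive operations.

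One round of (7) thus costs $O(mn^2\log n)$. There are fewer than $n$ rounds, and they dominate Steps 1 and 2. ∎

### 2.4 The case when $H$ has two undirected pairs

Write $d_1(x),d_2(x)$ for the two distances, and $[L_1,U_1],[L_2,U_2]$ for their target intervals. A missing floor has value $0$ and a missing ceiling has value $u(E)$. We assume $L_i\le U_i$, since otherwise the instance is infeasible.

We use the Poincaré–Miranda theorem [13]. It states that continuous functions $g_1,g_2$ on $[0,1]^2$ have a common zero if $g_1(0,\cdot)\le0\le g_1(1,\cdot)$ and $g_2(\cdot,0)\le0\le g_2(\cdot,1)$.

**Theorem 3.** *The instance is feasible if and only if there are vectors $x^1,x^2$ within the bounds such that*
$$d_1(x^1)\le U_1,\quad d_2(x^1)\ge L_2,\qquad d_1(x^2)\ge L_1,\quad d_2(x^2)\le U_2.$$
*Consequently, type (IV) has an additive test with $O(mn^3\log n)$ steps.*

*Proof.* Necessity is clear. For sufficiency, define on $[0,1]^2$
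$$x(\alpha,\beta):=(1-\alpha)(1-\beta)\,l+(1-\alpha)\beta\,x^1+\alpha(1-\beta)\,x^2+\alpha\beta\,u.$$
This vector lies within the bounds, and
$$x(0,\beta)\le x^1\le x(\alpha,1),\qquad x(\alpha,0)\le x^2\le x(1,\beta).$$
Let $g_i:=\max\{d_i-U_i,0\}-\max\{L_i-d_i,0\}$, evaluated at $x(\alpha,\beta)$. Since the distances are monotone, $g_1$ and $g_2$ satisfy the boundary conditions above. At a common zero we have $L_i\le d_i\le U_i$ for both $i$.

The existence of $x^1$ is an instance with one ceiling and one floor, and so is the existence of $x^2$. In an undirected graph both have type (III), so Theorem 2 applies. ∎

## 3 Hardness for the remaining demand graphs

### 3.1 Four obstructions

Consider the following configurations in $H$.

- **(O1)** Undirected: two ceilings and a floor, forming three distinct pairs with no terminal common to all three.
- **(O2)** Directed: ceilings $s_1t_1$ and $s_2t_2$ with $s_1\ne s_2$ and $t_1\ne t_2$, and the floor $s_1t_2$.
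- **(O3)** Directed: a ceiling $st$ and a floor $pq$ with $p\ne s$ and $q\ne t$.
- **(O4)** Undirected: a ceiling and two floors, pairwise disjoint.

**Lemma 5.** *Suppose that $H$ is not tractable. If $H$ is directed, it contains (O2) or (O3). If $H$ is undirected, it contains (O1) when $|K|\ge2$, and (O4) when $|K|=1$.*

*Proof.* Both $F$ and $K$ are nonempty.

Let $H$ be undirected. If $|K|=1$, the failure of (III) gives (O4). Let $|K|\ge2$ and suppose that (O1) is absent. Since $|F\cup K|\ge3$, there are distinct pairs $f\in F$ and $k_1,k_2\in K$. They share a terminal $r$. Every other floor contains the unique common terminal $r$ of $k_1$ and $k_2$. Every other ceiling contains the unique common terminal $r$ of $f$ and $k_1$. So $H$ has type (II), a contradiction.

Let $H$ be directed and suppose that (O3) is absent. Then every floor has the same source or the same sink as each ceiling. Since (III) fails, $|K|\ge2$. If two ceilings differ in both source and sink, every floor joins the source of one to the sink of the other, which gives (O2). Otherwise, by symmetry, there are distinct ceilings $st_1$ and $st_2$. Every pair of $H$ shares its source or sink with each of them, and so starts at $s$. This is type (II), a contradiction. ∎

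### 3.2 The case when $H$ contains (O1), (O2) or (O3)

**Theorem 4.** *If the fixed demand graph $H$ contains (O1), (O2) or (O3), feasibility is strongly NP-complete. This holds even if $L_{ab}=U_{ab}$ on $F\cap K$ and $u(e)-l(e)=1$ for every edge.*

*Proof.* We reduce from 3-SAT. Each edge has a nominal length $\nu\ge1$. It is either **stretchable**, with bounds $[\nu,\nu+1]$, or **shrinkable**, with bounds $[\nu-1,\nu]$.

**The core.** A *stage* consists of two end nodes and some *options*. Each option is a node joined to both ends by edges of nominal length 1. Every variable has a stage whose options are its two literals. Every clause has a stage whose options are its literals.

Form a *chain* by concatenating the variable stages, then two edges of nominal length 2, then the clause stages. All its edges are stretchable. Let $r_1$ and $r_3$ be its first and last nodes, and let $r_2$ be the node between the two edges of length 2. Let $\theta(v)$ be the nominal distance from $r_1$ to $v$ in the chain, and put $\theta_i:=\theta(r_i)$.

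Whenever a variable option $y$ and a clause option $z$ are complementary literals, add a shrinkable *conflict edge* $yz$ of nominal length $\theta(z)-\theta(y)-1$. The result is the core. A path is *forward* if $\theta$ increases along it, and *nominal* if all its edges have their nominal lengths. We record three facts about vectors $x$ within the bounds.

(a) *If the formula is satisfiable, some $x$ has a nominal $r_1$–$r_3$ path in the chain and satisfies $d_x(r_i,r_j)=\theta_j-\theta_i$ for $i<j$.*

Select a true literal in every stage. Give length 2 to the chain edges at unselected options, and nominal length to all other edges. Put $\pi:=\theta+1$ at unselected variable options, $\pi:=\theta-1$ at unselected clause options, and $\pi:=\theta$ elsewhere. No conflict edge has both ends selected, so $\pi$ changes along every edge by at most its length. The path through the selected options attains the resulting lower bounds.

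(b) *We have $d_x(r_1,r_2)\ge\theta_2$ and $d_x(r_2,r_3)\ge\theta_3-\theta_2$. Only nominal paths in the chain attain these bounds.*

A conflict edge $yz$ has $\theta(y)\le\theta_2-3$ and $\theta(z)\ge\theta_2+3$. So the functions $\min\{\theta,\theta_2\}$ and $\max\{\theta,\theta_2\}$ change along it by strictly less than its lower bound. Along a chain edge they change by at most its lower bound, which is its nominal length.

(c) *Suppose that the chain has a nominal $r_1$–$r_3$ path, and every forward $r_1$–$r_3$ path avoiding $r_2$ has length at least $\theta_3$. Then the formula is satisfiable.*

The nominal path selects one option in each stage. A conflict edge between two selected options would give a forward path avoiding $r_2$ of length at most $\theta_3-1$. Hence the selected variable options satisfy every clause.

**Anchors.** We now adapt the core to the obstruction. We assign each terminal an *anchor* node, and specify intended distances $\Delta$ between anchors.

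For (O1), use the core and put $\Delta(r_i,r_j):=|\theta_i-\theta_j|$. Map the two ceilings onto $r_1r_2$ and $r_2r_3$, and the floor onto $r_1r_3$. This can be done consistently, since any two of the three pairs share at most one terminal and no terminal lies in all three.

For (O2), orient the core forward and add a stretchable arc $r_3r_1$ of nominal length 1. No path starting at $r_1$ or ending at $r_3$ uses this arc. Map $s_1$ to $r_1$, both $t_1$ and $s_2$ to $r_2$, and $t_2$ to $r_3$. Let $\Delta$ be the distance in the directed cycle $r_1r_2r_3$ with lengths $\theta_2$, $\theta_3-\theta_2$ and $1$.

For (O3), start from the digraph for (O2). Split $r_2$ into $r^-$, which keeps the entering arc, and $r^+$, which keeps the leaving arc. Add shrinkable arcs $r^-r_1$ and $r_3r^+$ of nominal length 1, and a shrinkable arc $r^-r^+$ of nominal length $\theta_3+2$. Map $s,q$ to $r^+$ and $t,p$ to $r^-$; these two sets of terminals are disjoint. Put
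$$\Delta(r^+,r^-):=\theta_3+1,\qquad \Delta(r^-,r^+):=\theta_3+2,$$
and $\Delta:=0$ between equal anchors.

In this last digraph, $r_3r_1$ is the only arc leaving the part formed by $r^+$ and the clause stages. An $r^+$–$r^-$ path therefore follows the clause half of the chain, the arc $r_3r_1$, and the variable half. Its length is at least $\theta_3+1$, with equality only if it is nominal. An $r^-$–$r^+$ path is either the direct arc, or consists of $r^-r_1$, a forward $r_1$–$r_3$ path avoiding $r_2$, and $r_3r^+$.

**Terminals and targets.** Give all other terminals arbitrary anchors. Make every terminal a new node, joined to its anchor by a pendant edge, or by two opposite arcs, of nominal length 1. The pendant edges or arcs that paths for the ceilings of the obstruction must use are stretchable. All other pendant edges or arcs are shrinkable. Every floor and ceiling of $H$ receives the target $2+\Delta$, with $\Delta$ evaluated at its anchors.

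If the formula is satisfiable, take $x$ from (a) and give all added edges their nominal lengths. The distances between anchors are then $\Delta$, so every target is met with equality.

Conversely, let $x$ be feasible. For a ceiling of the obstruction, both pendant edges have length at least 1. Its anchors are at distance at least $\Delta$, by (b) or by the description of paths for (O3). So equality holds throughout, and both halves of the chain have nominal paths. Moreover, every pendant edge now has length at most 1. The floor of the obstruction then forces every forward $r_1$–$r_3$ path avoiding $r_2$ to have length at least $\theta_3$. By (c), the formula is satisfiable.

All numbers are integers of magnitude linear in the size of the formula. ∎

**Remark.** Put $w=l+\frac12$ and $c\equiv1$ in this construction. The bounds then say exactly that $C(x)\le\frac12$. So for these demand graphs the problem is strongly NP-hard even under the unit $l_\infty$ norm, with no bounds other than $x\ge0$.

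### 3.3 The case when $H$ has one ceiling and contains (O4)

**Theorem 5.** *Let $H$ be a fixed undirected demand graph with one ceiling. For integer bounds and targets, feasibility can be decided in pseudo-polynomial time. If $H$ contains (O4), feasibility is NP-complete.*

*Proof.* **The algorithm.** By Lemma 2 and (5), it suffices to look for a schedule with integer times. Whether a partial schedule can be extended by a given edge and time depends only on its last node, its last time, and the numbers $\max_i(\tau_i-d_u(a,v_i))$ for $a\in Z$. There are at most $n(U+u(E)+1)^{|Z|+1}$ such states, and a graph search through them decides feasibility.

**The reduction.** We reduce from Partition. Let $a_1,\dots,a_k$ be positive integers with sum $S$, and put $U:=(4k+2)S$.

The base graph has edges $y_i^1y_i^2$ for $0\le i\le k$. For each $1\le i\le k$ and $\sigma\in\{1,2\}$, it also has a branch
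$$y_{i-1}^2,\ z_{i\sigma}^1,\ z_{i\sigma}^2,\ y_i^1.$$
The superscript of a node is its colour. The edges $y_0^1y_0^2$ and $y_k^1y_k^2$ have fixed length $S$. The other base edges have bounds $[0,U]$. Label the nodes by
$$\omega(y_i^\kappa):=0,\qquad \omega(z_{i\sigma}^\kappa):=\begin{cases}2S+a_i,&\kappa=\sigma,\\ 2S,&\kappa\ne\sigma.\end{cases}$$

For $\kappa=1,2$, add hubs $p_\kappa$ and $q_\kappa$. Join them to every node $v$ of colour $\kappa$ by edges of fixed lengths $2U+\omega(v)$ and $2U-\omega(v)$, respectively. With $s=y_0^1$ and $t=y_k^2$, require
$$d_x(s,t)\le U,\qquad d_x(p_1,q_1)\ge4U,\qquad d_x(p_2,q_2)\ge4U.$$
Any other terminals are added as pendant nodes, and any other floors receive the target 0.

Since $\omega\le U/2$, every hub edge has length at least $3U/2$. A $p_\kappa$–$q_\kappa$ path through another hub thus has length at least $6U$. Hence the floors hold if and only if every base path between nodes $v,v'$ of equal colour has length at least $|\omega(v)-\omega(v')|$.

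Suppose that $x$ is feasible. A shortest $s$–$t$ path avoids the hubs and chooses a branch $\sigma_i$ for each $i$. Put $A_\kappa:=\sum_{i:\sigma_i=\kappa}a_i$. Summing label differences over its consecutive nodes of colour $\kappa$ shows that its part from $y_0^\kappa$ to $y_k^\kappa$ has length at least $4kS+2A_\kappa$. The rest is one edge of length $S$. Thus $A_\kappa\le S/2$ for both colours, and $A_1=A_2$.

Conversely, take a path with $A_1=A_2=S/2$. Give $y_0^1$ the time 0 and $y_0^2$ the time $S$. Give each later node the time of the preceding node of its colour, plus the absolute difference of their labels. The $j$-th node of the path, counted from 0, has a time in $[jS,(j+1)S]$. So the times are nondecreasing, and the last two are $U-S$ and $U$. Use the time differences as lengths on the path, and length $U$ on all other base edges. The bounds, the ceiling and both floors hold. ∎

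### 3.4 The classification

**Theorem 6.** *For tractable demand graphs, IOVSP$_\infty(H)$ is solvable in strongly polynomial time, even if $H$ is part of the input. For every other fixed $H$, feasibility is NP-complete. It is strongly NP-complete unless $H$ is undirected with a single ceiling, in which case it is decidable in pseudo-polynomial time for integer data.*

*Proof.* Type (I) has the additive test given in Section 2.1. Types (II), (III) and (IV) have additive tests by Theorems 1, 2 and 3. Lemma 1 turns these into strongly polynomial algorithms. The remaining claims follow from Lemma 5 and Theorems 4 and 5. ∎

**Corollary 1.** *Let the targets be exact. The undirected problem is solvable in strongly polynomial time if the pairs form a star or number at most two. The directed problem is solvable in strongly polynomial time if the pairs have a common source or a common sink. For every other fixed configuration of pairs, feasibility is strongly NP-complete.*

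*Proof.* When $F=K$, the listed configurations are exactly the tractable ones. Any other has at least two ceilings, so it contains (O1), (O2) or (O3) by Lemma 5. The reduction in Theorem 4 produces exact targets. ∎

## 4 Conclusion

We classified the inverse optimal value problem on shortest paths under the weighted $l_\infty$ norm by its demand graph, for directed and undirected graphs and for lower, upper and exact targets. With nonnegative weights, the single-source problem of [7] remains strongly polynomial on every graph. Beyond stars, exact targets become hard at two pairs in directed graphs and at three pairs in undirected graphs.

Two questions remain. First, we have not optimized or implemented the algorithms, and the $O(mn^3\log n)$ test for two pairs may be far from best possible. Second, the classification concerns unrestricted graphs $G$. It would be useful to know which further demand graphs become tractable when $G$ is planar or acyclic.
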